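# Two Kinds of Activation Functions: The Barron Spectrum Space and Two-Layer Networks under Smoothed Distributions with a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the activation functions for which the Barron spectrum space describes all that a two-layer network of polynomial width can approximate, in the following setting. The targets are bounded and Lipschitz. The input is a bounded random vector plus Gaussian noise, and its law satisfies a Poincaré inequality. All these constants are polynomial in the dimension $d$, the accuracy is inverse polynomial in every $L^q$ with $q<\infty$, and the weights are unrestricted. The non-polynomial, piecewise smooth activation functions of polynomial growth then fall into exactly two classes. A piecewise polynomial one, such as ReLU, reaches precisely the targets that are close to functions of polynomial spectrum norm. Every other one, such as tanh or GELU, reaches all that polynomially many arbitrary ridge functions can reach. The gap is exponential: for one such target and distribution on $\mathbb R^{d+1}$, $d^4$ neurons of the second kind attain the error $e^{-d}$, while every network with $e^{cd}$ neurons of the first kind has exponentially small correlation with the target.

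**AMS subject classifications:** 41A27, 41A30, 41A63, 68T07

**Key words:** Barron spectrum space, two-layer neural network, activation function, inverse theorem, ridge function, radial function.

## 1 Introduction

The standard explanation for the efficiency of two-layer networks in high dimension is the theorem of Barron [1]: a moment of the Fourier transform controls the number of neurons, whatever the dimension. Meng and Ming [14] built a Banach space on this condition. For $s\ge0$ and $1\le p\le2$, their Barron spectrum space $\mathcal B_{s,p}(\mathbb R^d)$ consists of all $h\in L^p(\mathbb R^d)$ with
$$\|h\|_{v_s}:=\int_{\mathbb R^d}\|\xi\|_1^s\,|\widehat h(\xi)|\,\mathrm d\xi<\infty,\qquad \widehat h(\xi)=\int_{\mathbb R^d}h(x)e^{-2\pi ix\cdot\xi}\,\mathrm dx .$$
No activation function enters this definition, and they proved dimension independent $L^q$ rates for all the common ones; see also [8, 11, 19]. Two questions arise. Does a two-layer network escape the curse of dimensionality only for targets close to functions of moderate spectrum norm? And is the class of such targets really independent of the activation function?

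The obstacle is the size of the weights. A network of norm one may consist of huge terms that nearly cancel. The inverse theorem of E, Ma and Wu [5] therefore assumes bounded coefficients, and that of Li, Shi and Zhou [10] imposes a geometric condition on the hidden parameters. Shmalo [18] bounds the coefficients of a ReLU network by its Lipschitz constant, which an $L^q$ approximation does not control. Vardi and Shamir [20] remove large weights from ReLU networks at the price of a greater depth. Parkinson et al. [16] deduce lower bounds on the norm from lower bounds on the width, whereas the first question asks for the opposite implication.

As for the second question, all non-polynomial activation functions are alike with respect to density [9], and the lower bound of Eldan and Shamir [6] covers the common ones simultaneously. Smooth activation functions give higher orders of convergence in a fixed dimension [15], and a specially constructed one matches arbitrary ridge functions [13]. Comparisons in the language of circuit complexity appear in [4, 12]. We know of no earlier exponential separation between two standard activation functions for two-layer networks with unrestricted weights, at constant accuracy and for a bounded Lipschitz target.

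We answer both questions for bounded Lipschitz targets and inputs of the form $Y+Z$. Here $Y$ is bounded, $Z$ is Gaussian, the law of $Y+Z$ satisfies a Poincaré inequality, and the constants are polynomial in $d$. Consider the problems that can be solved to every inverse polynomial accuracy in every $L^q$, $q<\infty$. Write $\mathcal T_\sigma$ if the approximants are networks of polynomial width with activation function $\sigma$, $\mathcal T_{\mathcal B}$ if they are functions of polynomial spectrum norm, and $\mathcal T_{\mathcal R}$ if they are sums of polynomially many arbitrary ridge functions. For every non-polynomial, piecewise smooth $\sigma$ of polynomial growth we prove
$$\mathcal T_\sigma=\begin{cases}\mathcal T_{\mathcal B},&\sigma\text{ piecewise polynomial},\\ \mathcal T_{\mathcal R},&\text{otherwise},\end{cases}\qquad\text{and}\qquad \mathcal T_{\mathcal B}\subsetneq\mathcal T_{\mathcal R}.\tag{1.1}$$
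In this setting, then, the spectrum norm describes exactly the targets that are tractable for all these activation functions at once. Barron's theorem has a converse for ReLU. It has none for the logistic function.

Two examples show that the inclusion is strict. The first is explicit and rests on the Bessel decay that Meng and Ming used for radial functions [14, §5]. It gives a gap $d^{c\ln d}$ at inverse polynomial accuracy. The second gives a gap $e^{cd}$ at constant accuracy. It hides a bit in a sum with exponentially large integer weights, an idea that goes back to Goldmann, Håstad and Razborov [7]. Both examples use distributions chosen for the purpose. We prove no gap for the Gaussian measure or for the uniform measure on the cube.

Section 2 states (1.1) precisely. Sections 3 and 4 treat the two kinds of activation functions, and Sections 5 and 6 contain the two examples.

As to notation, $d\ge2$, $|x|$ is the Euclidean norm, $B_R=\{x:|x|\le R\}$, and $\|u\|_q$ is the norm of a function $u$ in $L^q(\mu)$. We write $t_+=\max(t,0)$, and $t_+^0$ is the Heaviside function. Constants $C$ and $c$ may change between occurrences. They never depend on the dimension, the width, the weights, the target or the distribution. Fourier inversion holds in $\mathcal B_{s,p}(\mathbb R^d)$ by [14, Corollary 2.2].

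## 2 The dichotomy and the regular distributions

**Definition 2.1.** Let $K\ge1$. A probability measure $\mu$ on $\mathbb R^d$ is *$K$-regular* if it is the law of $Y+Z$, where $|Y|\le K$ and $Z\sim N(0,I_d)$ is independent of $Y$, and if
$$\operatorname{Var}_\mu(u)\le K\int|\nabla u|^2\,\mathrm d\mu\qquad\text{for all Lipschitz }u.\tag{2.1}$$
The pair $(f,\mu)$ is *$K$-regular* if, in addition, $f:\mathbb R^d\to[-1,1]$ is $K$-Lipschitz.

The unit variance of the noise is a normalization. After a dilation, the definition covers the uniform distribution on the unit cube blurred by noise of any inverse polynomial size, with $K$ polynomial in $d$; see Lemma 2.1(iii).

**Definition 2.2.** A function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if $|\sigma|$ is bounded by a polynomial, $\sigma$ is $C^\infty$ outside a finite set, and $\sigma$ is not almost everywhere equal to a polynomial. It is *piecewise polynomial* if it is a polynomial on each interval of the complement of that set. Put
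$$\mathcal M_n(\sigma)=\Big\{\sum_{i=1}^nc_i\sigma(a_i\cdot x+b_i)\Big\},\qquad \mathcal R_n=\Big\{\sum_{i=1}^ng_i(a_i\cdot x)\Big\}.$$
Here $a_i\in\mathbb R^d$ and $b_i,c_i\in\mathbb R$ are arbitrary, and each $g_i$ is any measurable function bounded in modulus by some polynomial.

**Definition 2.3.** A *problem* is a sequence of $K_d$-regular pairs $(f_d,\mu_d)$ on $\mathbb R^d$, defined for large $d$, with $K_d=d^{O(1)}$. It belongs to $\mathcal T_\sigma$ if for every $a>0$ and $1\le q<\infty$ there is $C$ such that, for all large $d$, some $g\in\mathcal M_n(\sigma)$ with $n\le d^C$ satisfies
$$\|f_d-g\|_{L^q(\mu_d)}\le d^{-a}.$$
The class $\mathcal T_{\mathcal R}$ is defined in the same way with $g\in\mathcal R_n$. For the class $\mathcal T_{\mathcal B}$ we require instead a real $g\in\mathcal B_{1,2}(\mathbb R^d)$ with $\|g\|_{v_0}+\|g\|_{v_1}\le d^C$.

**Theorem 2.1.** *Let $\sigma$ be admissible.*

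(i) *If $\sigma$ is piecewise polynomial, then $\mathcal T_\sigma=\mathcal T_{\mathcal B}$.*

(ii) *Otherwise $\mathcal T_\sigma=\mathcal T_{\mathcal R}$.*

(iii) *$\mathcal T_{\mathcal B}$ is a proper subset of $\mathcal T_{\mathcal R}$.*

Case (i) contains the Heaviside function, ReLU, its powers, leaky ReLU and hard tanh. Case (ii) contains the logistic function, tanh, arctan, softplus, ELU, GELU and the cosine.

*Proof.* Part (i) follows from Theorem 3.1 and Proposition 3.2. Part (ii) follows from Theorem 4.1 and $\mathcal M_n(\sigma)\subset\mathcal R_n$. These theorems lose a little in the exponent $q$, which is harmless because Definition 2.3 involves all exponents. Finally $\mathcal T_{\mathcal B}=\mathcal T_{\mathrm{ReLU}}\subset\mathcal T_{\mathcal R}$, and the inclusion is proper by Theorem 5.1 or Theorem 6.1. □

The proofs below use the following properties of regular distributions.

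**Lemma 2.1.** *Let $\mu$ be the law of $Y+Z$ as in Definition 2.1, and let $1\le r<q<\infty$.*

(i) *For every $u\in L^q(\mu)$ and $z\in\mathbb R^d$,*
$$\|u(\cdot+z)\|_r\le e^{|z|^2/(2(q-r))}\|u\|_q.\tag{2.2}$$

(ii) *Let $M\ge\max(d,K)$ be large in terms of $q$ and $r$. Then $\mu(|x|>M^2)\le e^{-M}$. Moreover, let $W$ be a random vector with $|W|\le M^{-3}(1+|Z'|)$ for some $Z'\sim N(0,I_d)$. If $f$ is $K$-Lipschitz and $\|f-g\|_q\le\varepsilon\le1$, then*
$$\|f-\mathbb Eg(\cdot+W)\|_r\le\varepsilon+1/M.\tag{2.3}$$

(iii) *If the law of $Y$ satisfies the Poincaré inequality with constant $P$ for smooth Lipschitz functions, then $\mu$ satisfies it with constant $1+P$.*

*Proof.* (i) Conditionally on $Y$, Hölder's inequality gives
$$\mathbb E|u(Y+Z+z)|^r=\mathbb E\big[|u(Y+Z)|^re^{z\cdot Z-|z|^2/2}\big]\le\big(\mathbb E|u(Y+Z)|^q\big)^{r/q}e^{r|z|^2/(2(q-r))}.$$
Average over $Y$ and use Jensen's inequality.

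(ii) The first claim is the Gaussian tail bound. By (2.2), the left side of (2.3) is at most
$$K\,\mathbb E|W|+\varepsilon\,\mathbb Ee^{|W|^2/(2(q-r))}\le M^{-2}(1+\sqrt M)+\varepsilon(1+CM^{-5}).$$

(iii) Put $\bar u(y)=\mathbb Eu(y+Z)$. Then $\operatorname{Var}_\mu(u)=\mathbb E\operatorname{Var}(u(Y+Z)\mid Y)+\operatorname{Var}\bar u(Y)$. Apply the Gaussian Poincaré inequality to the first term. For the second use the hypothesis and $|\nabla\bar u(y)|^2\le\mathbb E|\nabla u(y+Z)|^2$. □

## 3 Piecewise polynomial activation functions and the Barron spectrum space

For these activation functions the width alone controls the spectrum norm of a nearby function.

**Theorem 3.1.** *Let $\sigma$ be piecewise polynomial, $s\ge0$ and $1\le r<q<\infty$. There is $C=C(\sigma,s,q,r)$ with the following property. Let $(f,\mu)$ be $K$-regular, and let $g\in\mathcal M_n(\sigma)$ satisfy $\|f-g\|_q\le\varepsilon\le1$. Then for every $0<\eta\le1$ there is a real Schwartz function $h$ with*
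$$\|f-h\|_r\le\varepsilon+\eta,\qquad \|h\|_{v_0}+\|h\|_{v_s}\le(ndK/\eta)^C.$$

The function $h$ lies in every $\mathcal B_{s,p}(\mathbb R^d)$, but no bound on its $L^p(\mathbb R^d)$ norm is claimed. Remark 6.2 shows that (2.1) cannot be dropped.

If the pieces of $\sigma$ have degree at most $k$, then almost everywhere
$$g=p+\sum_{i=1}^N\sum_{j=0}^kc_{ij}(\ell_i)_+^j,\qquad \ell_i(x)=\omega_i\cdot x-b_i,\quad|\omega_i|=1,\tag{3.1}$$
where $N\le C(\sigma)n$ and $p$ is a polynomial of degree at most $k$. We deduce Theorem 3.1 from a statement about such functions.

**Proposition 3.1.** *Let $k$ be a nonnegative integer, $s\ge0$ and $1\le r<q<\infty$. There are $C$ and $M_0$, depending only on these numbers, such that the following holds for every integer $M\ge\max(M_0,d,K,(k+1)N)$. If $\mu$ is $K$-regular and $g$ has the form (3.1) with $\|g\|_q\le2$, then there are a probability density $\kappa$ supported in $B_{M^{-3}}$ and a real Schwartz function $h$ with*
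$$\|g*\kappa-h\|_r\le1/M,\qquad\|h\|_{v_0}+\|h\|_{v_s}\le M^C.$$

The coefficients $c_{ij}$ cannot be bounded. We shall bound instead the moments of each cluster of nearly equal hyperplanes. Fix
$$q_1=\frac{q+r}2,\qquad R=M^2,\qquad w=M^{-12},\qquad\delta=M^{-16},\qquad\delta_1=M^{-22}.$$

*The kernel.* Let $\kappa_0$ be the convolution of the uniform density on $B_{M^{-4}/2}$ with a smooth probability density supported in the same ball. The $L^1(\mathbb R^d)$ norm of its derivative in any unit direction is at most $2dM^4\le M^6$. Let $\kappa$ be the $M$-fold convolution of $\kappa_0$. It is supported in $B_{M^{-3}}$, and
$$\int|\partial_e^m\kappa|\,\mathrm dx\le M^{6m}\qquad\text{for }|e|=1,\ 0\le m\le M.\tag{3.2}$$

*The clusters.* For an affine function $\ell(x)=\omega\cdot x-b$ put $\|\ell\|=|\omega|+|b|$. Join $i$ and $j$ if $\min_\pm\|\ell_i\pm\ell_j\|<\delta$, and call the connected components *clusters*. Replacing $\ell_i$ by $-\ell_i$ preserves the form (3.1), because $t_+^j=t^j-(-1)^j(-t)_+^j$ for $t\ne0$. We may therefore assume that each cluster $I$ has a member $\ell_I$ with
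$$\mu(\ell_I>0)\le1/2,\qquad\|\ell_i-\ell_I\|\le N\delta\quad(i\in I).\tag{3.3}$$
Let $g_I$ be the part of the double sum in (3.1) with $i\in I$, and set
$$G_I=g_I*\kappa,\qquad\pi_I=\mu(\ell_I>-1).$$
By (3.3),
$$G_I=0\qquad\text{on }B_R\cap\{\ell_I\le-1\}.\tag{3.4}$$

We need two classical inequalities. The first is due to Brudnyi and Ganzburg [2]. The second is Chebyshev's inequality on lines.

**Lemma 3.1.** *Let $P$ be a real polynomial of degree at most $m$ on a Euclidean space of dimension at most $d$. If $E$ is a subset of positive volume of a convex body $D$, then*
$$\sup_D|P|\le\big(4d|D|/|E|\big)^m\sup_E|P|.$$
*If $D$ is the unit ball centered at $y_0$ and $|y-y_0|\ge1$, then $|P(y)|\le(2|y-y_0|)^m\sup_D|P|$.*

The main step is the next lemma. In it $x^\perp\in\mathbb R^{d-1}$ denotes orthonormal coordinates of the projection of $x$ onto the orthogonal complement of $\nabla\ell_I$.

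**Lemma 3.2.** *There is $C_1=C_1(k,q,r)$ such that the following holds for large $M$. Let $\pi_I\ge e^{-M/2}$ and put $\Lambda_I=M^{C_1}\pi_I^{-1/q_1}$. Then $|\ell_I(0)|\le R+1$ and*
$$|G_I|\le2\Lambda_I\qquad\text{on }B_R.\tag{3.5}$$
*For each integer $1\le a\le M$ there is a function $F_I(x)=\sum_{|\alpha|<a}(x^\perp)^\alpha\varphi_\alpha(\ell_I(x))$ with*
$$|G_I-F_I|\le(a+2)\Lambda_IM^{-a}\qquad\text{on }B_R.\tag{3.6}$$
*The $\varphi_\alpha$ are smooth, and $|\varphi_\alpha^{(j)}(t)|\le C(a)\Lambda_IM^{6(a+j)}$ for $|t|\le3R$ and $a+j\le M$.*

*Proof.* Write $e=\nabla\ell_I$ and $\Pi=\{\ell_I=0\}$.

*Step 1: a place on $\Pi$ where $g$ is controlled.* Let $\Sigma=\{-1<\ell_I\le0\}$. Applying (2.1) to $\min(1,(\ell_I+1)_+)$ gives
$$\mu(\ell_I>0)\big(1/2-\mu(\Sigma)\big)\le K\mu(\Sigma).$$
Distinguishing whether or not $\mu(\Sigma)\le1/4$, we get $\mu(\Sigma)\ge\pi_I/(5K)$. The tail bound then gives $\mu(\Sigma\cap B_R)\ge\pi_I/(10K)$. In particular $|\ell_I(0)|\le R+1$.

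Let $A(x)$ be the average of $|g|$ over the cylinder $\{x+z+te:\ z\perp e,\ |z|\le1,\ |t|\le2\}$. By (2.2), $\|A\|_{q_1}\le C$. Hence some $x_0\in\Sigma\cap B_R$ has
$$A(x_0)\le A_0:=M^2\pi_I^{-1/q_1}.$$
Let $y_0$ be the projection of $x_0$ onto $\Pi$, and let $D$ be the unit ball of $\Pi$ centered at $y_0$. By Markov's inequality, three quarters of the points $y\in D$ satisfy
$$\int_{-1}^1|g(y+te)|\,\mathrm dt\le16A_0.\tag{3.7}$$

*Step 2: most normal lines separate the cluster from the other neurons.* For $i\in I$ we have $\omega_i\cdot e\ge1/2$. For $y\in\Pi$, the line $y+\mathbb Re$ meets $\{\ell_i=0\}$ at the parameter
$$t_i(y)=-\ell_i(y)/(\omega_i\cdot e).$$
This is an affine function of $y$. By (3.3), $|t_i(y)|\le6N\delta R\le w/2$ when $|y|\le3R$.

Let $j\notin I$ and $\lambda=(\omega_j\cdot e)/(\omega_i\cdot e)$. Then $\ell_j(y+t_i(y)e)=(\ell_j-\lambda\ell_i)(y)$. The gradient of $\ell_j-\lambda\ell_i$ is orthogonal to $e$, so
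$$\tau:=\sup_D|\ell_j-\lambda\ell_i|=|(\ell_j-\lambda\ell_i)(y_0)|+|\omega_j-\lambda\omega_i|.$$
It follows that $\|\ell_j-\lambda\ell_i\|\le(R+2)\tau$ and $\big||\lambda|-1\big|\le\tau$. Since $\|\ell_i\|\le R+3$,
$$\delta\le\min_\pm\|\ell_j\pm\ell_i\|\le(2R+5)\tau\le3R\tau.$$
By Lemma 3.1, the set where $|\ell_j-\lambda\ell_i|\le\delta_1$ occupies at most a fraction $12dR\delta_1/\delta$ of $D$. Summed over all pairs, these fractions give at most $12/M\le1/4$. So there is $E\subset D$ with $|E|\ge|D|/2$ on which (3.7) holds and
$$|\ell_j(y+t_i(y)e)|>\delta_1\qquad(i\in I,\ j\notin I).\tag{3.8}$$

*Step 3: the moments of the cluster.* For $y\in\Pi$ consider the distribution on the real line
$$T_y=\partial_t^{k+1}g_I(y+te)=\sum_{i\in I}\sum_{j=0}^kc_{ij}\,j!\,(\omega_i\cdot e)^j\,\boldsymbol\delta_{t_i(y)}^{(k-j)},$$
where $\boldsymbol\delta_t$ is the Dirac mass at $t$. Its moment $P_m(y)=\langle T_y,t^m\rangle$ is a polynomial in $y$ of degree at most $m$.

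Let $y\in E$. Choose a smooth function $\theta$ that equals one near each $t_i(y)$, $i\in I$, is supported within distance $\delta_1/2$ of these points, and satisfies $|\theta^{(l)}|\le C\delta_1^{-l}$ for $l\le k+1$. By (3.8), the function $t\mapsto(g-g_I)(y+te)$ is locally a polynomial of degree at most $k$ near the support of $\theta$. Therefore
$$P_m(y)=(-1)^{k+1}\int g(y+te)\,\big(\theta(t)t^m\big)^{(k+1)}\,\mathrm dt.$$
On that support $|t|\le w$, so $|(t^m)^{(l)}|\le l!\,(2w)^m\delta_1^{-l}$. By (3.7),
$$|P_m(y)|\le A_1(2w)^m\quad(y\in E),\qquad A_1:=C(k)A_0\delta_1^{-k-1}.$$
Both parts of Lemma 3.1 now give, for every $m\ge0$,
$$|P_m(y)|\le A_1(2w\cdot8d\cdot10R)^m\le A_1M^{-8m}\qquad(y\in\Pi,\ |y|\le3R).\tag{3.9}$$

*Step 4: from moments to smooth test functions.* Fix $y$ as in (3.9). List the points $t_i(y)$, $i\in I$, each $k+1$ times, as $\zeta_0,\zeta_1,\dots$. The list has at most $M$ entries. The distribution $T_y$ takes the same value on a smooth $\phi$ as on its Hermite interpolant at these nodes. In Newton's form, the interpolant is
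$$\sum_m\phi[\zeta_0,\dots,\zeta_m]\prod_{l<m}(t-\zeta_l).$$
By (3.9), the value of $T_y$ on the $m$-th product is at most $A_1(M^{-8}+w)^m$ in modulus. Bounding divided differences by derivatives, we obtain
$$|\langle T_y,\phi\rangle|\le A_1\sum_{m<M}M^{-7m}\max_{|t|\le w}|\phi^{(m)}(t)|.\tag{3.10}$$

*Step 5: the smoothed cluster.* The function $t\mapsto g_I(y+te)$ vanishes near $-\infty$, so it is the convolution of $T_y$ with $t_+^k/k!$. Consequently
$$G_I(y+te)=\int_{e^\perp}\langle T_{y-z},\Psi(z,t-\cdot)\rangle\,\mathrm dz,\qquad\Psi(z,t)=\int\frac{(t-t')_+^k}{k!}\,\kappa(z+t'e)\,\mathrm dt'.\tag{3.11}$$
By (3.2),
$$\int_{e^\perp}\max_{|t|\le3R}|\partial_t^m\Psi(z,t)|\,\mathrm dz\le(4R)^kM^{6m}\qquad(m\le M).\tag{3.12}$$
Choose $C_1$ so that $A_1(4R)^k\le\Lambda_I$. If $y+te\in B_R$, then $|y|$ and $|t|$ are at most $2R+1$. Thus (3.10)–(3.12) give $|G_I|\le\Lambda_I\sum_mM^{-m}$, which proves (3.5).

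Now replace $t'\mapsto\Psi(z,t-t')$ in (3.11) by its Taylor polynomial of degree $a-1$ at $t'=0$. This defines
$$F_I(y+te)=\sum_{m<a}\frac{(-1)^m}{m!}\int_{e^\perp}P_m(y-z)\,\partial_t^m\Psi(z,t)\,\mathrm dz.$$
On $[-w,w]$, the $m$-th derivative of the Taylor remainder is bounded by $w^{a-m}\max|\partial_t^a\Psi|$ if $m\le a$, and by $\max|\partial_t^m\Psi|$ if $m>a$. Inserting these bounds in (3.10) and using (3.12) gives (3.6).

Finally, $P_m(y-z)$ is a polynomial in $y^\perp$ of degree less than $a$, and by (3.9) it is bounded by $A_1$ for $|y^\perp|\le1$. Each monomial involves fewer than $a$ variables, so its coefficient is at most $C(a)A_1$ in modulus. Together with (3.12), this gives the stated form of $F_I$. □

*Proof of Proposition 3.1.* Put $G=g*\kappa$ and $\tilde p=p*\kappa$. Then $G=\tilde p+\sum_IG_I$, and $\|G\|_{q_1}\le C$ by (2.2). Let $C_3\ge2$ be a constant to be fixed below. Call a cluster *central* if $\pi_I\ge M^{-C_3}$. Let $G'$ be the sum of $G_I$ over the central clusters, and $G''$ the sum over the others.

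By (3.4) and (3.5), each central cluster satisfies $\|G_I1_{B_R}\|_{q_1}\le2M^{C_1}$, since the powers of $\pi_I$ cancel. Hence
$$\|(G-G')1_{B_R}\|_{q_1}\le M^{C_1+2},\tag{3.13}$$
with an exponent independent of $C_3$. By (3.4), $G''1_{B_R}$ vanishes outside a set of measure at most $M^{1-C_3}$.

On the rest of $B_R$ we have $\tilde p=G-G'$. So the set $V=\{|\tilde p|>M^{C_1+3}\}$ has $\mu(V)\le3/M$. Apply (2.2) with exponents $1$ and $2$ to $1_V$, and average over $z\in B_1$. This yields a unit ball centered in $B_R$ with at least half of its volume outside $V$. Lemma 3.1 gives $\sup_{B_R}|\tilde p|\le M^{C_2}$, where $C_2\ge C_1+2$ is independent of $C_3$. By (3.13) and Hölder's inequality,
$$\|G''1_{B_R}\|_r\le2M^{C_2}\big(M^{1-C_3}\big)^{1/r-1/q_1}.$$
Fix $C_3$ so that this is at most $M^{-2}$. Then fix an integer $a>C_1+C_3+4$, and put $h_0=\tilde p+\sum_{I\text{ central}}F_I$. By (3.6), for large $M$,
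$$\|(G-h_0)1_{B_R}\|_r\le2M^{-2}.\tag{3.14}$$

The function $h_0$ is a sum of at most $M^C$ products, each with at most $a+k$ factors of the form $\phi(e\cdot x)$, $|e|=1$. Multiply each $\phi$ by a smooth cutoff that does not change the factor on $B_R$. By Lemma 3.2 we can do this so that $\phi$ is supported in $[-M^3,M^3]$ and its derivatives up to order $\lceil s\rceil+2$ are at most $M^C$ in modulus. The factor is then the Fourier transform of a measure $\nu$ on a line, with
$$\int(1+\|\xi\|_1)^s\,\mathrm d|\nu|(\xi)\le M^C.$$
The weight is submultiplicative. Thus the modified sum $h_1$ obeys a bound of the same form, and in particular $|h_1|\le M^C$. It equals $h_0$ on $B_R$, and
$$\|(G-h_1)1_{\mathbb R^d\setminus B_R}\|_r\le M^Ce^{-M(1/r-1/q_1)}\le M^{-2}.$$
In view of (3.14), the function $h=h_1e^{-\lambda|x|^2}$ has the required properties for sufficiently small $\lambda>0$. □

*Proof of Theorem 3.1.* We have $\|g\|_q\le2$. Apply Proposition 3.1 with $M=\lceil CndK/\eta\rceil$ and $C$ large. By (2.3), $\|f-h\|_r\le\varepsilon+2/M\le\varepsilon+\eta$. □

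The opposite inclusion uses the known sampling argument of [1, 8, 14, 19]. We include it because our measures have unbounded support.

**Proposition 3.2.** *Let $\sigma$ be admissible and piecewise polynomial, let $\mu$ be $K$-regular, and let $1\le q<\infty$ and $0<\eta\le1$. For real $h\in\mathcal B_{1,2}(\mathbb R^d)$ put $V=1+\|h\|_{v_0}+\|h\|_{v_1}$. Then some $g\in\mathcal M_n(\sigma)$ with $n\le(dKV/\eta)^{C(\sigma,q)}$ satisfies $\|h-g\|_q\le\eta$.*

*Proof.* Let $\psi$ be the difference of $\sigma$ of order $k+1$ with step one. It is bounded and compactly supported. It does not vanish almost everywhere, since otherwise $\sigma$ would agree almost everywhere with its leftmost piece. Choose $\alpha\ne0$ with $\widehat\psi(\alpha)\ne0$. Then
$$h(x)=\frac1{\widehat\psi(\alpha)}\iint\psi(\xi\cdot x/\alpha-t)\,e^{2\pi i\alpha t}\,\widehat h(\xi)\,\mathrm dt\,\mathrm d\xi .$$
Let $M=CdKV/\eta$. For $|x|\le M^2$, only $|t|\le C(1+M^2|\xi|)$ contributes. Restrict the integral to this range and take its real part. The result $\tilde h$ is an integral of $\psi$-neurons against a signed measure of mass at most $CM^3$, and it equals $h$ on $B_{M^2}$. So $\|h-\tilde h\|_q\le CM^3e^{-M/q}$. By the Marcinkiewicz–Zygmund inequality, $m$ independent samples approximate $\tilde h$ with expected $L^q(\mu)$ error at most $CM^3m^{-1/2}$. Take $m=\lceil M^{10}\rceil$. Each $\psi$-neuron uses $k+2$ neurons with activation function $\sigma$. □

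## 4 The other activation functions and sums of ridge functions

A single smooth non-polynomial piece is enough to simulate arbitrary ridge functions, however large the cancellation among them.

**Theorem 4.1.** *Let $\sigma$ be admissible and not piecewise polynomial, and let $1\le r<q<\infty$. There is $C=C(q,r)$ with the following property. Let $(f,\mu)$ be $K$-regular, and let $g\in\mathcal R_n$ satisfy $\|f-g\|_q\le\varepsilon\le1$. Then for every $0<\eta\le1$ there is $g'\in\mathcal M_{n'}(\sigma)$ with*
$$\|f-g'\|_r\le\varepsilon+\eta,\qquad n'\le n\,(dK/\eta)^C.$$

We use the finite difference device of [9, 15]; see also [17].

**Lemma 4.1.** *Let $\sigma$ and $\mu$ be as in Theorem 4.1, and let $Q$ be a univariate polynomial of degree at most $m$. For every $\omega\in\mathbb R^d$ and $r<\infty$, the function $Q(\omega\cdot x)$ lies in the $L^r(\mu)$ closure of $\mathcal M_{m+1}(\sigma)$.*

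*Proof.* There is an interval on which $\sigma$ is smooth and $\sigma^{(m)}$ has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there. So some interior point $t_0$ has $\sigma^{(j)}(t_0)\ne0$ for all $j\le m$. As $\lambda\downarrow0$,
$$\lambda^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma(t_0+l\lambda t)\longrightarrow\sigma^{(j)}(t_0)\,t^j .$$
For a small $c>0$, the left side is bounded by $C|t|^j$ when $|\lambda t|\le c$. When $|\lambda t|>c$ we have $\lambda^{-j}\le(|t|/c)^j$. It is therefore dominated by a fixed polynomial for $\lambda\le1$, and the convergence holds in $L^r(\mu)$ with $t=\omega\cdot x$. All $j\le m$ use the same $m+1$ neurons. □

*Proof of Theorem 4.1.* Let $M=\lceil CdK/\eta\rceil$ with $C$ large, and put $\tau=M^{-3}$. Let $g_1(x)$ be the average of $g$ over $x+B_\tau$, and let $G(x)=\mathbb Eg_1(x+\tau Z)$. Both functions lie in $\mathcal R_n$, and $\|f-G\|_r\le\varepsilon+1/M$ by (2.3).

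The density of $\mu$ is at least $(2\pi)^{-d/2}e^{-(|x|+K)^2/2}$, and $|B_\tau|\ge(2\tau/\sqrt d)^d$. Since $\|g\|_q\le2$, Hölder's inequality gives
$$|g_1(x)|\le\exp\Big(M^2+\frac{(|x|+K+1)^2}{2q}\Big).\tag{4.1}$$
Put $v=(q+r)/4$, so that $r<2v<q$. Let $\gamma=N(0,vI_d)$, $\vartheta=(1+\tau^2/v)^{-1/2}$ and $u(x)=g_1(x/\vartheta)$. Since $2v<q$ and $\vartheta$ is close to one, (4.1) yields
$$\|u\|_{L^2(\gamma)}\le e^{CM^2}.$$

Let $u=\sum_ju_j$ be the decomposition of $u$ into Hermite components of degree $j$ with respect to $\gamma$. We have
$$G(x)=\mathbb Eu\big(\vartheta x+\sqrt{v(1-\vartheta^2)}\,Z\big)=\sum_j\vartheta^ju_j(x).$$
The Hermite components of a ridge function are ridge polynomials in the same direction. Hence $G_m=\sum_{j\le m}\vartheta^ju_j$ is a sum of $n$ ridge polynomials of degree at most $m$.

Let $k_j(x)$ be the sum of the squares of an orthonormal basis of the $j$-th Hermite space. Then $|u_j(x)|\le\|u_j\|_{L^2(\gamma)}k_j(x)^{1/2}$, and Mehler's formula reads
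$$\sum_j\vartheta^jk_j(x)=(1-\vartheta^2)^{-d/2}\exp\frac{\vartheta|x|^2}{v(1+\vartheta)} .$$
By the Cauchy–Schwarz inequality,
$$|G(x)-G_m(x)|\le\vartheta^{m/2}\,\|u\|_{L^2(\gamma)}\,(1-\vartheta^2)^{-d/4}\,e^{|x|^2/(4v)}.$$
Since $r<2v$, the last factor has $L^r(\mu)$ norm at most $e^{CM^2}$. Therefore
$$\|G-G_m\|_r\le\exp(CM^2-cmM^{-6}),$$
which is at most $1/M$ for $m=M^9$. Apply Lemma 4.1 to the $n$ terms of $G_m$. □

## 5 A gap produced by radial functions

Near a large circle, the distance to the origin is almost a polynomial of low degree. Yet a radial oscillation there is nearly orthogonal to every plane wave. Taking products amplifies this contrast.

Let $m=\lceil\ln d\rceil$, and write $x=(x^{(1)},\dots,x^{(m)},x')\in\mathbb R^d$ with $x^{(j)}\in\mathbb R^2$. Let $Y^{(1)},\dots,Y^{(m)}$ be independent and uniform on the circle of radius $d$, and let $Y'=0$. Let $\mu_d$ be the law of $X=Y+Z$, and put
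$$f_d(x)=\cos\Big(\sum_{j=1}^m\big(|x^{(j)}|-d\big)\Big).$$
The product of circles has Poincaré constant $d^2$. By Lemma 2.1(iii), the pair $(f_d,\mu_d)$ is $2d^2$-regular.

**Theorem 5.1.** (i) *This problem belongs to $\mathcal T_{\mathcal R}$.*

(ii) *For large $d$, every $h\in\mathcal B_{0,p}(\mathbb R^d)$ with $\|f_d-h\|_1\le d^{-2}$ has $\|h\|_{v_0}\ge d^{(\ln d)/3}$.*

(iii) *If $\sigma$ is piecewise polynomial, $d$ is large and $g\in\mathcal M_n(\sigma)$ satisfies $\|f_d-g\|_2\le d^{-2}/2$, then $n\ge d^{c(\sigma)\ln d}$.*

*Proof.* The variables $T_j=|X^{(j)}|-d$ are independent copies of a variable $T$. We have $|T_j|\le|Z^{(j)}|$ and $0\le\mathbb ET\le1/d$. As $d\to\infty$, $T$ converges in law to $N(0,1)$.

(i) Fix $a$ and $q$. Put $u_j=|X^{(j)}|^2/d^2-1$, so that $T_j=d(\sqrt{1+u_j}-1)$. Let $T_j'$ be the Taylor polynomial of this expression in $u_j$ of degree $b$. Then
$$|T_j-T_j'|\le C(b)\,d\,|u_j|^{b+1},\qquad\|u_j\|_l\le Cd^{-1/2}\quad(1\le l\le d).$$
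Write $S=\sum T_j$ and $S'=\sum T_j'$. For a suitable $b=b(a)$ and large $d$, it follows that $\|S-S'\|_l\le d^{-a-1}$ for $l\le\sqrt d$.

Given $Y$, the sum $S$ is a $\sqrt m$-Lipschitz function of $Z$ with mean $m\mathbb ET$. Gaussian concentration then gives $\|S'\|_l\le C\sqrt{ml}$ for $l\le\sqrt d$. If $Q$ is the Taylor polynomial of the cosine of degree $l-1$, then
$$\|\cos S'-Q(S')\|_q\le\frac{(C\sqrt{mql})^l}{l!}\le e^{-l}\le d^{-a-1}$$
for $l=C(a,q)m$ and large $d$. Thus $\|f_d-Q(S')\|_q\le d^{-a}$.

Now $Q(S')$ is a polynomial of degree at most $2bl$ in $2m$ variables. The space of such polynomials has dimension at most $2^{2bl+2m}=d^{O(1)}$, and it has a basis of powers of linear forms. This proves (i).

(ii) Put $\phi_j=e^{-iT_j}-\mathbb Ee^{-iT}$ and $\phi=\prod_j\phi_j$, so that $|\phi|\le2^m$. As $d\to\infty$,
$$\mathbb E[e^{iT_j}\phi_j]\to1-e^{-1},\qquad\mathbb E[e^{-iT_j}\phi_j]\to e^{-2}-e^{-1}.$$
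Hence $|\mathbb E[f_d(X)\phi]|\ge(0.6^m-0.3^m)/2\ge2^{-m}$ for large $d$. The hypothesis on $h$ then gives $|\mathbb E[h(X)\phi]|\ge2^{-m-1}$.

Let $\xi\in\mathbb R^2$ and $\rho=|\xi|$. Rotation invariance and $\mathbb E\phi_j=0$ give
$$\mathbb E\big[\phi_je^{i\xi\cdot X^{(j)}}\big]=\mathbb E\big[\phi_j\big(J_0(\rho(d+T_j))-J_0(\rho d)\big)\big].$$
Recall that $|J_0|\le1$ and $|J_0(t)|+|J_0'(t)|\le Ct^{-1/2}$. For $|T_j|\le d/2$ and $\rho>0$, the difference of the Bessel functions is therefore at most
$$C(\rho d)^{-1/2}\min(1,\rho|T_j|)\le C(|T_j|/d)^{1/2}.$$
The event $|T_j|>d/2$ has probability at most $e^{-d^2/8}$. So the expectation is at most $Cd^{-1/2}$ in modulus, uniformly in $\xi$. By independence and Fourier inversion,
$$2^{-m-1}\le|\mathbb E[h(X)\phi]|\le(Cd^{-1/2})^m\|h\|_{v_0},$$
which proves (ii).

(iii) Combine (ii) with Theorem 3.1 for $q=2$, $r=1$ and $\varepsilon=\eta=d^{-2}/2$. □

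## 6 An exponential gap between the two kinds of activation functions

In the second example the input is a codeword, multiplied by a random amplitude and observed in Gaussian noise.

**Theorem 6.1.** *For every large $d$ there is a $2d^3$-regular pair $(f,\mu)$ on $\mathbb R^{d+1}$, with $f$ $1$-Lipschitz and $\|f\|_2^2\ge1/5$, that has the following properties.*

(i) *Let $\sigma$ be admissible and not piecewise polynomial, and let $1\le q<\infty$. If $d\ge d_0(q)$, then some $g\in\mathcal M_{d^4}(\sigma)$ satisfies $\|f-g\|_q\le e^{-d}$.*

(ii) *There is an absolute constant $c_0>0$ such that every $h\in\mathcal B_{0,p}(\mathbb R^{d+1})$ satisfies*
$$\Big|\int fh\,\mathrm d\mu\Big|\le e^{-c_0d}\|h\|_{v_0}.$$
*In particular, $\|f-h\|_1\le1/10$ implies $\|h\|_{v_0}\ge e^{c_0d}/10$.*

(iii) *Let $\sigma$ be piecewise polynomial. There is $c=c(\sigma)>0$ such that, for $d\ge d_0(\sigma)$ and $n\le e^{cd}$, every $g\in\mathcal M_n(\sigma)$ satisfies*
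$$\Big|\int fg\,\mathrm d\mu\Big|\le e^{-cd}\|g\|_2,\qquad\text{and hence}\qquad\|f-g\|_2^2\ge\|f\|_2^2-e^{-2cd}.$$

The codewords come from two adjacent level sets of a weighted sum, which no plane wave can tell apart.

**Lemma 6.1.** *There is an absolute constant $c>0$ such that the following holds for large $d$. There are integers $1\le w_1,\dots,w_d\le e^{d/10}$ and $b$ for which the sets*
$$\mathcal V_\iota=\Big\{v\in\{-1,0,1\}^d:\ \sum_{j:\,v_j=1}w_j=b+\iota\Big\},\qquad\iota=0,1,$$
*are nonempty, and their uniform probability measures $\nu_\iota$ satisfy*
$$\sup_{\xi\in\mathbb R^d}\Big|\int e^{i\xi\cdot v}\,\mathrm d(\nu_1-\nu_0)(v)\Big|\le e^{-cd}.\tag{6.1}$$

*Proof.* Put
$$\rho(\theta)=\max_{t\in\mathbb R}\tfrac13\big|e^{-it}+1+e^{2\pi i\theta}e^{it}\big|.$$
This function is continuous and periodic, and $\rho(\theta)<1$ for $\theta\notin\mathbb Z$. Let $\rho_1<1$ be its maximum over $\operatorname{dist}(\theta,\mathbb Z)\ge1/8$. Put $\beta=1-(1-\rho_1)/10$ and $L=\lfloor\beta^{-d/2}\rfloor\le e^{d/10}$.

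Choose the $w_j$ independently and uniformly from $\{1,\dots,L\}$. For $1/L\le|\theta|\le1/2$,
$$|\mathbb Ee^{2\pi iw_j\theta}|\le\frac1{2L|\theta|}\le\frac12 .$$
It follows that $\operatorname{dist}(w_j\theta,\mathbb Z)\ge1/8$ with probability at least $1/10$, and so $\mathbb E\rho(w_j\theta)\le\beta$. Hence the integral
$$J=\int_{-1/2}^{1/2}2\pi|\theta|\prod_{j=1}^d\rho(w_j\theta)\,\mathrm d\theta$$
has expectation at most $2\pi L^{-2}+\pi\beta^d/2\le8L^{-2}$. Fix weights with $J\le8L^{-2}$.

For an integer $b$, let $Q_b(\xi)$ be $3^{-d}$ times the sum of $e^{i\xi\cdot v}$ over all $v$ with $\sum_{v_j=1}w_j=b$. Then
$$Q_b(\xi)=\int_{-1/2}^{1/2}e^{-2\pi ib\theta}\prod_{j=1}^d\frac{e^{-i\xi_j}+1+e^{2\pi iw_j\theta}e^{i\xi_j}}3\,\mathrm d\theta,$$
so $|Q_b(\xi)-Q_{b+1}(\xi)|\le J$ for all $\xi$. Choose $b$ with $Q_b(0)\ge1/(dL+1)$. Then $Q_{b+1}(0)>0$ for large $d$, and
$$\Big|\frac{Q_b(\xi)}{Q_b(0)}-\frac{Q_{b+1}(\xi)}{Q_{b+1}(0)}\Big|\le\frac{2J}{Q_b(0)}\le\frac{16(dL+1)}{L^2}.$$
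This gives (6.1). □

*Proof of Theorem 6.1.* *The distribution.* Let $\iota$ be uniform on $\{0,1\}$, and given $\iota$ let $V$ have the law $\nu_\iota$. Let $S$ be uniform on $[0,1]$ and $Z\sim N(0,I_{d+1})$, with $S$, $Z$ and $(\iota,V)$ independent. Define
$$A=d\,(1,V),\qquad X=(X_0,\dots,X_d)=SA+Z,$$
and let $\mu$ be the law of $X$. For smooth $u$,
$$\operatorname{Var}u(SA)\le\mathbb E|u(SA)-u(0)|^2\le\mathbb E\Big[|A|^2\int_0^1|\nabla u(tA)|^2\,\mathrm dt\Big]\le d^2(d+1)\,\mathbb E|\nabla u(SA)|^2.$$
By Lemma 2.1(iii), $\mu$ is $2d^3$-regular.

*The target.* Let $\Phi$ be the standard normal distribution function, and set
$$\chi(t)=\Phi\Big(\frac{t-3d/4}{d^{1/3}}\Big),\qquad H(t)=\Phi\Big(\frac{t-3d/16}{d^{1/3}}\Big).$$
Let $\Omega_\iota$ be the set of all $x\in\mathbb R^{d+1}$ for which there is $v\in\mathcal V_\iota$ such that, for $1\le j\le d$,
$$x_j\ge d/4\ \text{ if }v_j=1,\qquad x_j\le d/8\ \text{ if }v_j\ne1.$$
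The set $\{j:v_j=1\}$ determines $\iota$, so $\operatorname{dist}(\Omega_0,\Omega_1)\ge d/8$. Define
$$f(x)=\chi(x_0)\Big[\big(1-\tfrac12\operatorname{dist}(x,\Omega_1)\big)_+-\big(1-\tfrac12\operatorname{dist}(x,\Omega_0)\big)_+\Big].$$
Then $|f|\le1$, and $f$ is $1$-Lipschitz for large $d$. We compare $f$ with the entire function
$$F(x)=\chi(x_0)\Big(2\sum_{j=1}^dw_jH(x_j)-2b-1\Big).$$
Since $0\le b\le de^{d/10}$, the second factor is at most $e^d$ in modulus.

We claim that, for $d\ge d_0(q)$,
$$\big(\mathbb E|f(X)-(2\iota-1)\chi(X_0)|^q\big)^{1/q}+\big(\mathbb E|F(X)-(2\iota-1)\chi(X_0)|^q\big)^{1/q}\le e^{-cd^{4/3}}.\tag{6.2}$$
The event $\max_j|Z_j|>d/8$ has probability at most $2(d+1)e^{-d^2/128}$, so it contributes less than the right side. Outside this event there are two cases.

If $S<3/8$, then $X_0\le d/2$ and $\chi(X_0)\le e^{-d^{4/3}/32}$. Hence $f(X)$, $F(X)$ and $\chi(X_0)$ are all small enough.

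If $S\ge3/8$, then $X\in\Omega_\iota$, so $f(X)=(2\iota-1)\chi(X_0)$. Moreover $|H(X_j)-1_{\{V_j=1\}}|\le e^{-d^{4/3}/512}$ for $1\le j\le d$. By the definition of $\mathcal V_\iota$, the second factor of $F(X)$ differs from $2\iota-1$ by at most $2de^{d/10}e^{-d^{4/3}/512}$. This proves (6.2).

As $d\to\infty$, $\chi(X_0)$ converges in probability to $1_{\{S>3/4\}}$. Hence $\|f\|_2^2\to1/4$.

*Proof of (i).* The $l$-th Taylor coefficient of $\Phi$ at zero is at most $(l!)^{-1/2}\le(e/l)^{l/2}$ in modulus. Let $m=\lfloor d^{3/2}/3\rfloor$. Let $\chi_m$ and $H_m$ be obtained from $\chi$ and $H$ by truncating this series after degree $m$.

For $0\le t_0\le d$ and $l\ge1$ we have $\|x_j-t_0\|_l\le2d+\sqrt l$. So for $l>m$ and $d\ge d_0(q)$, the term of degree $l$ has $L^{2q}(\mu)$ norm at most
$$\Big(\frac{\sqrt e\,(2d+\sqrt{2ql})}{d^{1/3}\sqrt l}\Big)^l\le2^{-l}.$$
Therefore the polynomial
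$$F_m(x)=\sum_{j=1}^d\chi_m(x_0)\Big(2w_jH_m(x_j)-\frac{2b+1}d\Big)$$
satisfies $\|F-F_m\|_q\le Ce^d2^{-m}$. With (6.2), this gives $\|f-F_m\|_q\le e^{-d}/2$.

Each summand of $F_m$ is a polynomial of degree at most $2m$ in two variables. By Vandermonde's determinant, it is a sum of $2m+1$ ridge polynomials of degree at most $2m$. Lemma 4.1 now approximates $F_m$ arbitrarily well with $d(2m+1)^2\le d^4$ neurons.

*Proof of (ii).* The coordinate $X_0$ depends only on $S$ and $Z$. Conditioning on these variables and applying (6.1), we get
$$\big|\mathbb E\big[(2\iota-1)\chi(X_0)e^{i\xi\cdot X}\big]\big|\le e^{-cd}\qquad(\xi\in\mathbb R^{d+1}).$$
By (6.2) with $q=1$, it follows that $\big|\int fe^{i\xi\cdot x}\,\mathrm d\mu\big|\le e^{-c_0d}$ for all $\xi$. Fourier inversion gives the first assertion. The second follows from $|\int fh\,\mathrm d\mu|\ge\|f\|_2^2-\|f-h\|_1$.

*Proof of (iii).* Normalize $\|g\|_2=1$. Apply Proposition 3.1 with $q=2$, $r=1$, $s=0$ and $M=\lceil e^{2cd}\rceil$. By (ii),
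$$\Big|\int f\,(g*\kappa)\,\mathrm d\mu\Big|\le M^{-1}+M^Ce^{-c_0d}.$$
For $|z|\le1$, a shift of the Gaussian variable gives
$$\mathbb E[f(X)g(X-z)]=\mathbb E\big[f(X+z)\,e^{-z\cdot Z-|z|^2/2}\,g(X)\big].$$
By the Cauchy–Schwarz inequality, this differs from $\mathbb E[f(X)g(X)]$ by at most $|z|+(e^{|z|^2}-1)^{1/2}\le3|z|$. Averaging against $\kappa$, we conclude that
$$\Big|\int fg\,\mathrm d\mu\Big|\le3M^{-3}+M^{-1}+M^Ce^{-c_0d}.$$
The right side is at most $e^{-cd}$ if $c$ is small in terms of $C$ and $c_0$, and $d$ is large. The last inequality in (iii) follows by expanding the square. □

**Remark 6.1.** For bounded monotone $\sigma$, such as tanh, the networks in (i) must have exponentially large outer weights. Indeed, each neuron is a constant plus an integral of Heaviside neurons against $\mathrm d\sigma$. By (iii), its inner product with $f$ is at most $Ce^{-cd}$. Thus $\|f-g\|_1\le1/10$ forces $\sum_i|c_i|\ge C^{-1}e^{cd}$, whatever the width.

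**Remark 6.2.** Theorem 3.1 is false without (2.1). Take $S\equiv1$ in the construction above. The proofs of (6.2) and (ii) are unchanged, and now $\chi(X_0)$ is exponentially close to one with overwhelming probability. In the second factor of $F$, replace $H$ by the ramp that rises from $0$ at $d/8$ to $1$ at $d/4$. This factor is then a ReLU network with $2d+1$ neurons, and it approximates $f$ with exponentially small $L^2(\mu)$ error. The random amplitude removes the bottlenecks of the distribution. It thereby defeats ReLU, while the smooth activation functions still succeed.

## 7 Conclusion

For bounded Lipschitz targets and regular distributions with polynomial constants, admissible activation functions give two-layer networks exactly two levels of power at polynomial width. Functions of polynomial spectrum norm describe the lower level, which belongs to the piecewise polynomial activation functions. Sums of arbitrary ridge functions describe the upper level, which belongs to all the others. The two levels can be exponentially far apart.

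We have not determined whether Theorems 3.1 and 4.1 hold at the endpoint $r=q$. Nor have we determined whether the two levels differ for the Gaussian measure, or for the uniform measure on the cube considered in [14].
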